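# SIMULATING BESSEL RANDOM VARIABLES FROM POISSON VARIATES OF UNKNOWN MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent Poisson $(a/2)$ variates are needed to make one exact Bessel $(\nu,a)$ variate when $\nu>-1$ is known and $a>0$ is not. The optimal expected number is $1+1/(a+\sqrt{\nu+1})$ up to absolute constant factors, at every point of the parameter space. For fixed $\nu$ and $a\to\infty$, its best possible limit is $5/2$ if $\nu+1/2$ is an integer, and $3$ otherwise. The first result comes from a general generator for power series distributions whose series is entire and of exponential type. It reads an optimal expected number of Poisson variates, up to an absolute factor.

**Keywords and phrases.** Random variate generation. Bessel distribution. Bernoulli factory. Power series distribution. Rejection method. Lower bounds.

## Introduction

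For $\nu>-1$ and $a=2\lambda>0$, the Bessel $(\nu,a)$ distribution puts mass

$$p_n=\frac{d_n\lambda^{2n+\nu}}{I_\nu(2\lambda)},\qquad d_n\stackrel{\rm def}{=}\frac1{n!\,\Gamma(n+\nu+1)},$$

on each integer $n\ge0$. Devroye (2002) gave generators whose expected time is bounded over all parameter values; see also Iliopoulos and Karlis (2003). He also analyzed the double Poisson algorithm, which rests on an observation of Yuan and Kalbfleisch (2000). For integer $\nu$, it draws pairs of Poisson $(\lambda)$ variates until the first exceeds the second by $\nu$, and returns the second. It uses $2e^a/I_\nu(a)$ variates on average, a number that grows like $\sqrt{8\pi a}$.

This slow algorithm has a feature that the fast ones lack: it never uses the value of $a$. It would work equally well on counts from a source whose rate nobody knows. Must an algorithm with this feature be slow?

Let $Z_1,Z_2,\ldots$ be independent Poisson $(\lambda)$ *source variates*. A *blind generator* reads them one at a time and may use further randomness that does not depend on $\lambda$. It halts almost surely, after $N$ readings, and its output has exactly the required law for every $\lambda>0$. We prove three results.

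1. The optimal value of $\mathbb EN$ is found, up to an absolute factor and at each $\lambda$, for every power series distribution with an entire series (Theorem 1).
2. For the Bessel law this value is of order $1+1/(a+\sqrt{\nu+1})$. The expected time can be kept to the same order without evaluating a Bessel function. In particular, a blind generator can be uniformly fast over $\nu\ge0$ and $a>0$ (Theorem 2).
3. For fixed $\nu$ and $a\to\infty$, the best limit of $\mathbb EN$ is $5/2$ for half-integer $\nu$, and $3$ for all other $\nu$ (Theorem 3).

The absolute constants in the first two upper bounds are very large. The algorithm behind the third is short and explicit.

Exact simulation from a coin of unknown bias is the Bernoulli factory problem of Keane and O'Brien (1994). See Nacu and Peres (2005) for running times, Huber (2016) and Mendo (2019) for statistical lower bounds, and Morina, Łatuszyński, Nayar and Wendland (2022) for finitely many outcomes with rational probabilities. The rejection kernels of Brennan, Bresler and Huleihel (2018) also convert one family into another without knowing the parameter, but only approximately.

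The closest result known to us is in the preprint arXiv:2612.47133, which samples normalized powers of an arbitrary unknown discrete law. This covers $\nu=0$, since that Bessel law is the normalized square of the Poisson law. It is shown there that a sampler valid for all sources must wait for a repeated value. For a Poisson source and large $a$, the wait is of order $a^{1/4}$. By using the form of the source, we bring the cost down to a constant.

## Main properties

Let $F(z)=\sum_{n\ge0}c_nz^n$ be a nonconstant entire function with $c_n\ge0$. After a shift of the index we may assume $c_0>0$. The associated power series distribution is

$$P_\lambda(n)=\frac{c_n\lambda^n}{F(\lambda)}.$$

Its mean is $\mu(\lambda)=\lambda F'(\lambda)/F(\lambda)$ and its variance is $V(\lambda)=\lambda\mu'(\lambda)$. We say that $F$ is of exponential type if $\log F(\rho)=O(\rho)$ as $\rho\to\infty$. The Kullback–Leibler divergences in this family and in the Poisson family are

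$$K(\lambda,\rho)=\log\frac{F(\rho)}{F(\lambda)}-\mu(\lambda)\log\frac\rho\lambda,\qquad D(\lambda,\rho)=\rho-\lambda-\lambda\log\frac\rho\lambda .$$

The cost of blind generation will be expressed through

$$\tau(\lambda)\stackrel{\rm def}{=}\sup_{\rho>0,\ \rho\ne\lambda}\frac{K(\lambda,\rho)}{D(\lambda,\rho)} .$$

**LEMMA 1.**

*(i) $\tau(\lambda)\ge\max(\mu(\lambda),V(\lambda))/\lambda$, and $\tau(\lambda)<\infty$ if $F$ is of exponential type.*

*(ii) If $V(s)\le bs$ for all $s$ between $\lambda$ and $\rho$, then $K(\lambda,\rho)\le bD(\lambda,\rho)$. Hence $\sup_\lambda\tau(\lambda)=\sup_\lambda V(\lambda)/\lambda$.*

*(iii) If $0<\rho\le2\lambda$, then $|\mu(\rho)-\mu(\lambda)|\le6\tau(\lambda)|\rho-\lambda|$.*

PROOF. Put $\rho=\lambda e^\theta$, $f(\theta)=K(\lambda,\rho)$ and $g(\theta)=D(\lambda,\rho)$. Both functions vanish at $0$, as do their derivatives. Also $f'=\mu(\rho)-\mu(\lambda)$, $f''=V(\rho)$ and $g''=\rho$.

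The ratio $f/g$ tends to $V(\lambda)/\lambda$ at $0$ and to $\mu(\lambda)/\lambda$ at $-\infty$. It stays bounded at $+\infty$ when $F$ is of exponential type. This gives (i). Integrating $f''\le bg''$ twice gives the inequality in (ii), and the identity then follows from (i). For (iii), convexity yields

$$|\theta f'(\theta)|\le f(2\theta)\le\tau g(2\theta)\le2\tau\theta g'(2\theta)=2\tau|\theta|\,(e^\theta+1)\,|\rho-\lambda|,$$

and $e^\theta+1\le3$. □

The last assertion of the next lemma is the classical bound of Wald (1947) for sequential procedures.

**LEMMA 2.** *If $P_\lambda$ has a blind generator, then $F$ is of exponential type, $N\ge1$ almost surely, and $\mathbb E_\lambda N\ge\tau(\lambda)$.*

PROOF. Let $X$ be the output. By sufficiency,

$$\beta_i(m,n)\stackrel{\rm def}{=}\mathbb P\{N\le i,\ X=n\mid Z_1+\cdots+Z_i=m\}$$

does not depend on the source mean. Thus, for all $\rho>0$,

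$$\beta_i(m,n)\,\frac{e^{-i\rho}(i\rho)^m}{m!}\le\mathbb P_\rho\{X=n\}. \tag{1}$$

Some $\beta_i(m,n)$ is positive, so $F(\rho)=O(\rho^{n-m}e^{i\rho})$. Likewise, $\mathbb P\{N=0,X=n\}\le\inf_\rho P_\rho(n)=0$.

Assume $\mathbb E_\lambda N<\infty$, and set $\Lambda=\prod_{i\le N}(\rho/\lambda)^{Z_i}e^{\lambda-\rho}$. Then $\mathbb E_\lambda\{\Lambda\mid X=n\}=P_\rho(n)/P_\lambda(n)$. Wald's identity and Jensen's inequality give

$$D(\lambda,\rho)\,\mathbb E_\lambda N=-\mathbb E_\lambda\log\Lambda\ge K(\lambda,\rho).\qquad\square$$

The double Poisson algorithm waits for a Poisson variate to hit one given integer $k$. We replace this rare event by its conditional probability given the sum of two such variates, and divide by the largest value that this probability can take. A similar rescaling drives the probabilistic divide-and-conquer method of Arratia and DeSalvo (2016), where the parameters are known.

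**LEMMA 3.** *For integers $k,m\ge0$, let*

$$\alpha(k,m)=\frac{\binom mk2^{-m}}{\binom{2k}k4^{-k}} .$$

*Then $0\le\alpha\le1$. If $M$ is Poisson $(2L)$, then*

$$\mathbb E\,\alpha(k,M)=\frac{\sqrt\pi\,e^{-L}L^k}{\Gamma(k+1/2)} .$$

PROOF. For $m>k$, we have $\alpha(k,m)/\alpha(k,m-1)=m/(2(m-k))$, so the maximum over $m$ is at $m=2k$. The numerator of $\alpha(k,M)$ is the conditional probability that a binomial $(M,1/2)$ variate equals $k$. Its mean is therefore $e^{-L}L^k/k!$. Finally, $k!\binom{2k}k4^{-k}=\Gamma(k+1/2)/\sqrt\pi$. □

## Random variate generation

A *trial* reads fresh source variates and either returns a value or fails. Call it *exact* if, for every $\lambda$, it returns each $n$ with probability $P_\lambda(n)$ times a factor that does not depend on $n$. Exact trials, run until the first success, form a blind generator provided that a success occurs almost surely.

Our trial has a positive integer parameter $v$ and reads at most $3v$ variates.

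```
Y ← sum of v source variates.
if Y = 0 then j ← 0
   else j ← a nonnegative integer within 2 of max(0, Y − μ(Y/v)).
generate n with probability proportional to
   q_n = c_n Γ(n + j + 1/2) / v^n      (fail if Σ q_n = ∞).
M ← sum of 2v further source variates.
with probability α(n + j, M) return n; otherwise fail.
```

The integer $j$ is chosen by any fixed rule depending on $Y$ and $v$. The estimate $Y/v$ of $\lambda$ affects only the chance of success, as we now show. Write $L=v\lambda$.

**LEMMA 4.** *The trial is exact. Given $Y$, its probability of success $s_j$ satisfies*

$$\frac1{s_j}=\sqrt{\frac L\pi}\int_0^\infty\frac{F(\lambda y)}{F(\lambda)}\,y^{j-1/2}e^{-L(y-1)}\,dy. \tag{2}$$

PROOF. Let $Q=\sum q_n$. If $Q<\infty$, then by Lemma 3 the value $n$ is returned with conditional probability

$$\frac{q_n}Q\cdot\frac{\sqrt\pi\,e^{-L}L^{n+j}}{\Gamma(n+j+1/2)}=P_\lambda(n)\cdot\frac{\sqrt\pi\,F(\lambda)e^{-L}L^j}Q .$$

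The gamma integral gives $Q=L^{j+1/2}\int_0^\infty F(\lambda y)y^{j-1/2}e^{-Ly}\,dy$. This proves (2), both sides being infinite when $Q=\infty$. □

**LEMMA 5.** *If $v\ge6\tau(\lambda)$, the trial succeeds with probability at least $e^{-13}$.*

PROOF. Abbreviate $\mu=\mu(\lambda)$ and $\tau=\tau(\lambda)$. Put $w=L-\tau\lambda$, so that $5L/6\le w\le L$. By the definition of $\tau$,

$$\frac{F(\lambda y)}{F(\lambda)}\le y^{\mu-\tau\lambda}e^{\tau\lambda(y-1)},\qquad y>0. \tag{3}$$

Suppose first that $L\le6$. The left side of (3) is at most $e^{\tau\lambda y}$. For $y\ge1$ this holds because $\mu\le\tau\lambda$, and for $y\le1$ because $F$ increases. Hence (2) gives $1/s_0\le e^L\sqrt{L/w}$. Since $\mathbb P\{Y=0\}=e^{-L}$, the trial succeeds with probability at least $\sqrt{5/6}\,e^{-12}\ge e^{-13}$.

Suppose next that $L>6$, so that $w>5$. Let $\xi=(|Y-L|+2)^2/w$. Then

$$\mathbb E\xi\le\frac{(\sqrt L+2)^2}w\le\frac65\left(1+\frac2{\sqrt6}\right)^2<4,$$

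and so $\xi<5$ with probability at least $1/5$. We work on this event, where $|Y-L|+2<w\le L$.

By Lemma 1(iii) and the monotonicity of the mean, $\mu(Y/v)-\mu$ lies between $0$ and $Y-L$. Thus $Y-\mu(Y/v)$ is within $|Y-L|$ of the nonnegative number $L-\mu$. With $b=j+\mu-\tau\lambda$, we obtain

$$|b-w|=|j-(L-\mu)|\le|Y-L|+2<w .$$

In particular $b>0$. Now combine (2), (3) and the Stirling bound $\Gamma(b+1/2)\le\sqrt{2\pi}\,(b/e)^b$:

$$\frac1{s_j}\le\sqrt{\frac L\pi}\,\frac{e^w\,\Gamma(b+1/2)}{w^{b+1/2}}\le\sqrt{\frac{2L}w}\,e^{w-b+b\log(b/w)}\le\sqrt{\frac{12}5}\,e^{(b-w)^2/w}\le\sqrt{\frac{12}5}\,e^5 .$$

The probability of success is thus at least $\frac15\sqrt{5/12}\,e^{-5}>e^{-13}$. □

**THEOREM 1.** *The family $P_\lambda$ has a blind generator if and only if $F$ is of exponential type. Every blind generator satisfies $\mathbb E_\lambda N\ge\max(1,\tau(\lambda))$. If $F$ is of exponential type, a single blind generator satisfies*

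$$\mathbb E_\lambda N\le C\max(1,\tau(\lambda))\qquad\text{for all }\lambda>0,$$

*where $C$ is an absolute constant. In particular, $\mathbb E_\lambda N$ can be bounded uniformly in $\lambda$ if and only if $\sup_\lambda V(\lambda)/\lambda<\infty$.*

PROOF. Lemma 2 gives the necessity and the lower bound. For the upper bound, put $R=\lceil2e^{13}\rceil$. Run $R$ trials with $v=32$, then $R$ with $v=64$, and continue doubling until the first success.

Let $v^*$ be the first of these values that is at least $6\tau(\lambda)$, so that $v^*\le\max(32,12\tau(\lambda))$. By Lemma 5, each batch with $v\ge v^*$ fails with probability less than $1/4$. Therefore

$$\mathbb E_\lambda N\le3R\Big(2v^*+\sum_{i\ge1}2^iv^*4^{-i}\Big)=9Rv^* .$$

The last assertion follows from Lemma 1(ii). Note here that $V(\lambda)\le b\lambda$ for all $\lambda$ implies $F(\lambda)\le c_0e^{b\lambda}$. □

Theorem 1 counts source variates only. For a general $F$, it says nothing about the work of computing $j$ and drawing $n$.

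## Generator for the Bessel distribution

Now take

$$F(z)=\sum_{n\ge0}d_nz^{2n}=z^{-\nu}I_\nu(2z).$$

Then $P_\lambda$ is the law of twice a Bessel $(\nu,2\lambda)$ variate. Put $\epsilon=\min(1,\nu+1)$ and

$$T(\nu,a)=1+\frac1{a+\sqrt{\nu+1}} .$$

When we speak of time, unit cost is charged for arithmetic, comparison, floor, square root, $\exp$, $\log$, $\Gamma$, a uniform variate and a source variate.

The next lemma is essentially contained in Yuan and Kalbfleisch (2000). We include a short proof.

**LEMMA 6.** *Let $X$ be Bessel $(\nu,2\rho)$, with mean $u$, and let $u_0=(\sqrt{4\rho^2+\nu^2}-\nu)/2$. Then*

$$\mathbb V\{X\}\le u\le\min(\rho/\sqrt\epsilon,\ \rho+1),\qquad u_0-1\le u\le u_0 .$$

PROOF. We have $(n+1)p_{n+1}=\phi(n)p_n$, where $\phi(n)=\rho^2/(n+\nu+1)$ decreases. Thus

$$\mathbb E\{X(X-1)\}=\mathbb E\{X\phi(X)\}\le u\,\mathbb E\phi(X)=u^2,$$

which is the variance bound. The same recursion gives $\mathbb E\{X(X+\nu)\}=\rho^2$. As $X(X+\nu)\ge\epsilon X^2$, we get $u\le\rho/\sqrt\epsilon$. We also get

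$$u(u+\nu)\le\rho^2\le u(u+\nu+1)\le(u+1)(u+1+\nu).$$

Finally, $u_0$ is the only positive root of $x(x+\nu)=\rho^2$, and $u_0\le\rho+1$. □

**LEMMA 7.** *For $a=2\lambda$, we have $T(\nu,a)/15\le\max(1,\tau(\lambda))\le24\,T(\nu,a)$.*

PROOF. By Lemma 6, $V(s)\le4\min(s/\sqrt\epsilon,s+1)$ and $\mu(\lambda)\le2(\lambda+1)$. Lemma 1(ii) gives $\tau\le4/\sqrt\epsilon$. This settles the case $\nu\ge0$, where $1\le T\le2$. Assume from now on that $\nu<0$.

For $\rho\ge\lambda/2$, Lemma 1(ii) gives $K/D\le4+8/\lambda$. For $\rho<\lambda/2$, we have $K\le\mu(\lambda)\log(\lambda/\rho)$ and $D\ge(\lambda/4)\log(\lambda/\rho)$, so $K/D\le8+8/\lambda$. Hence

$$\tau\le8+\frac8{\max(\lambda,\sqrt\epsilon)}\le24\,T .$$

For the lower bound, note that $p_1/p_0=\lambda^2/\epsilon$. If $\lambda\ge\sqrt\epsilon$, then $p_0\le1/2$, so $\mu(\lambda)\ge1$ and $\tau\ge1/\lambda$.

If $\lambda<\sqrt\epsilon$, then $p_n/p_{n-1}\le1/n^2$, so $P_\lambda(0)\ge1/\sum_n n!^{-2}>0.438$. At $\rho=3\sqrt\epsilon$ we have $P_\rho(0)\le1/10$. Pinsker's inequality gives $K\ge2/9$, while $D\le\rho$. So $\tau\ge1/(14\sqrt\epsilon)$. In both cases $T\le1+14\tau$. □

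In the trial, only even values $2n$ are proposed. We index their weights by $n$.

**LEMMA 8.** *Let $v\ge32$, $\nu>-1$, and let $j\ge0$ be an integer. A variate with probabilities proportional to $q_n=d_n\Gamma(2n+j+1/2)v^{-2n}$ can be generated in expected time bounded by an absolute constant.*

PROOF. We have $q_n/q_{n-1}=r(n)$, where

$$r(x)=\frac{(2x+j-1/2)(2x+j-3/2)}{v^2x(x+\nu)} .$$

For real $x\ge2$,

$$\frac{xr'(x)}{r(x)}=\frac{2x}{2x+j-1/2}+\frac{2x}{2x+j-3/2}-1-\frac x{x+\nu}\ \ge\ -3. \tag{4}$$

If $r(x)\ge1/2$, then $2x+j-1/2\ge vx/2\ge16x$, and the quantity in (4) is less than $-1/2$. In particular, $r$ cannot cross the level $1/2$ upward on $[2,\infty)$.

Let $x^*=2$ if $r(2)\le1$. Otherwise let $x^*$ be the unique solution of $r(x)=1$ in $(2,\infty)$, which is a root of a quadratic. Then

$$r(x)\le\max\big(1/2,\sqrt{x^*/x}\big)\ \text{ for }x\ge x^*,\qquad r(x)\ge\sqrt{x^*/x}\ \text{ for }2\le x<x^* .$$

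Put $m=\lceil x^*\rceil-1$ and $\sigma=\sqrt{x^*}$. Move away from $m$ in either direction within $\{1,2,\ldots\}$. Step number $l+1$ multiplies the weight by at most $\max(1/2,(1+l/x^*)^{-1/2})$. This factor never exceeds $1$, and it is at most $e^{-1/(4\sigma)}$ when $l\ge\sigma$. Therefore

$$q_n\le q_m\exp\left(\frac12-\frac{|n-m|}{4\sigma}\right),\qquad n\ge1. \tag{5}$$

If $x^*>2$, then (4) gives $r\ge e^{-3/\sigma}$ on $[x^*,x^*+\sigma]$. It follows that $\sum_{n\ge1}q_n\ge e^{-3}\sigma q_m$. This last inequality is trivial if $x^*=2$.

Apply the rejection method to a mixture of an atom of weight $q_0$ at $0$ and the two-sided geometric curve in (5). Nonpositive proposals from the geometric part are rejected. The mixture has total weight $q_0+O(\sigma q_m)=O(\sum_n q_n)$, so the expected number of iterations is bounded. Each iteration takes constant time. □

**THEOREM 2.** *For $\nu>-1$ and $a>0$, every blind Bessel generator has $\mathbb EN\ge T(\nu,a)/15$. There is a blind generator whose expected time, and hence also $\mathbb EN$, is at most an absolute constant times $T(\nu,a)$. It evaluates neither Bessel functions nor their quotients.*

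PROOF. Apply Theorem 1 and Lemma 7, and halve the output. For $Y>0$, let $j$ be the integer nearest to

$$\max\left(0,\ Y+1+\nu-\sqrt{4(Y/v)^2+\nu^2}\right).$$

By Lemma 6, this $j$ is within $3/2$ of $\max(0,Y-\mu(Y/v))$. By Lemma 8, a trial then takes expected time $O(v)$, which is proportional to the number of variates it reads. □

Thus the cost of not knowing $a$ becomes unbounded only when $\nu\to-1$ and $a\to0$ together.

No blind Bessel generator has a deterministic bound $N\le i$. If it did, then $d_0/F(\lambda)=\sum_m\beta_i(m,0)e^{-i\lambda}(i\lambda)^m/m!$ would extend to an entire function. This is impossible because $F$ has zeros on the imaginary axis.

## The triple Poisson algorithm

In this section $\nu$ is fixed, and we find the exact cost for large $a$. For $t>2$ and an integer $i\ge0$, define

$$W_i(n)=\frac{d_n\,(2n+i)!}{t^{2n}},\qquad r_i(x)=\frac{(2x+i-1)(2x+i)}{t^2x(x+\nu)} .$$

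Then $W_i(n)/W_i(n-1)=r_i(n)$. The quadratic $t^2x(x+\nu)-(2x+i-1)(2x+i)$ has a positive leading coefficient and is nonpositive at $0$. Let $x_i\ge0$ be its larger root. For $x\ge1$, we have $r_i(x)\ge1$ exactly when $x\le x_i$. So $W_i$ is largest at $\lfloor x_i\rfloor$.

```
repeat
   read three source variates Z1, Z2, Z3.
   generate Y binomial (Z3, 1/2).
   j ← ⌊Y^(2/3)⌋,  p ← (j+1)/(Y+1),  t ← 2 + p/2.
   M ← Z1 + Z2 + a binomial (Z3 − Y, p) variate.
   n ← ⌊(M − j)/2⌋,  i ← M − 2n.
   generate U uniform on [0,1].
until n ≥ 0 and U ≤ W_i(n) / W_i(⌊x_i⌋).
return n.
```

Binomial variates can be drawn in bounded expected time (Devroye, 1986), so each iteration takes bounded expected time.

**LEMMA 9.** *For each $\nu>-1$, the algorithm is a blind Bessel generator, with $\sup_a\mathbb EN<\infty$ and $\lim_{a\to\infty}\mathbb EN=3$.*

PROOF. The variates $Y$ and $Z_3-Y$ are independent Poisson $(\lambda/2)$. Given $Y$, the sum $M$ is therefore Poisson $(t\lambda)$. An iteration returns $n$ with conditional probability

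$$\sum_{i=j}^{j+1}\frac{e^{-t\lambda}(t\lambda)^{2n+i}}{(2n+i)!}\,\frac{W_i(n)}{W_i(\lfloor x_i\rfloor)}=d_n\lambda^{2n}\sum_{i=j}^{j+1}\frac{e^{-t\lambda}(t\lambda)^i}{W_i(\lfloor x_i\rfloor)}. \tag{6}$$

So each iteration is an exact trial for the Bessel law. The event $Z_1=Z_2=Z_3=0$ shows that its probability of success is at least $e^{-3\lambda}$ times a positive constant depending on $\nu$. It remains to prove that this probability tends to $1$ as $\lambda\to\infty$.

Put $\ell=2Y+2$, so that $t=2+(j+1)/\ell$, and let $\ell\to\infty$. Then $j\sim(\ell/2)^{2/3}$. Uniformly for $|x-\ell|\le2\ell^{3/5}$ and $i\in\{j,j+1\}$,

$$\log r_i(x)=2\log\frac{2+j/x}{2+j/\ell}+O(1/\ell)=(1+o(1))\,\frac{j(\ell-x)}{\ell^2}+O(1/\ell).$$

At $x=\ell\pm\ell^{3/5}$, the first term has order $\ell^{-11/15}$ and determines the sign. Hence $|x_i-\ell|\le\ell^{3/5}$ for large $\ell$. If also $|n-\ell|\le\ell^{3/5}$, then summing $\log r_i$ between $n$ and $\lfloor x_i\rfloor$ gives

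$$\log\frac{W_i(n)}{W_i(\lfloor x_i\rfloor)}=O(\ell^{3/5-11/15})=o(1).$$

Write $O_P$ for a bound in probability. As $\lambda\to\infty$, we have $\ell=\lambda+O_P(\sqrt\lambda)$ and

$$M=t\lambda+O_P(\sqrt\lambda)=2\ell+j+O_P(\sqrt\lambda).$$

So $|n-\ell|\le\ell^{3/5}$ with probability tending to $1$. □

For half-integer $\nu$, the third variate can be saved about half of the time.

**LEMMA 10.** *If $h=\nu+1/2$ is an integer, there is a blind Bessel generator with $\lim_{a\to\infty}\mathbb EN=5/2$.*

PROOF. Let $A(n)=\sqrt\pi\,d_n(2n+h)!\,2^{-2n-h}$. Stirling's formula shows that $A(n)\to1$. Also,

$$\frac{A(n)}{A(n-1)}=1+\frac{h(h-1)}{4n(n+\nu)}\ge1,$$

so $A(n)\le1$. We change the first iteration of the algorithm. Begin by reading only $Z_1$ and $Z_2$, and put $S=Z_1+Z_2$.

*If $S-h$ is even,* set $n=(S-h)/2$. If $n\ge0$, return $n$ with probability $A(n)$. Otherwise the iteration fails. In either case $Z_3$ is not read. This branch returns $n$ with probability $d_n\lambda^{2n}\cdot\sqrt\pi\lambda^he^{-2\lambda}$, which is proportional to $p_n$. Its total probability of success tends to $1/2$.

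*If $S-h$ is odd,* read $Z_3$ and continue as before, but multiply the acceptance probability by $(1-\zeta^j)/(2\omega(M))$. Here

$$\zeta=\frac4t-1,\qquad\omega(m)=\frac{1-(-1)^{m+h}\zeta^m}2 .$$

Given $Y$ and $M=m$, the sum $S$ is binomial $(m,2/t)$, so $\omega(m)$ is the conditional probability of being in this branch. Acceptance requires $M\ge j$, and then the multiplier is at most $1$. Given $Y$, this branch therefore returns $n$ with probability $(1-\zeta^j)/2$ times (6), which is again proportional to $p_n$. Since $\zeta^j\le e^{-j(t-2)}\le e^{-j^2/\ell}\to0$ in probability, its total probability of success also tends to $1/2$.

The modified iteration is thus an exact trial. It reads $5/2+o(1)$ variates on average and fails with probability $o(1)$. After a failure, run the generator of Lemma 9. □

**LEMMA 11.** *Every blind Bessel generator has $N\ge2$ almost surely. Moreover, $\limsup_{a\to\infty}\mathbb P\{N=2\}$ is at most $1/2$ if $\nu+1/2$ is an integer, and is $0$ otherwise.*

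PROOF. We use (1), with $X$ now the Bessel output, so that its right side is $d_n\rho^{2n}/F(\rho)$. The standard asymptotic formula for $I_\nu$ reads

$$F(\rho)\sim\frac{e^{2\rho}}{2\sqrt\pi\,\rho^{\nu+1/2}},\qquad\rho\to\infty. \tag{7}$$

Taking $i=1$ and $\rho\to\infty$ in (1) shows that $\beta_1\equiv0$. Hence $N\ge2$.

Now take $i=2$, and write $m=2n+k$ with $k\in\mathbb Z$. Let $G_k(\rho)=F(\rho)\rho^ke^{-2\rho}$. Since (1) holds for every $\rho$,

$$\beta_2(2n+k,n)\,\frac{2^{2n+k}}{(2n+k)!}\le\frac{d_n}{\sup_\rho G_k(\rho)} .$$

Multiply by $e^{-2\lambda}\lambda^{2n+k}$ and sum over the $n\ge0$ with $2n+k\ge0$:

$$\mathbb P_\lambda\{N=2,\ Z_1+Z_2-2X=k\}\le\frac{G_k(\lambda)}{\sup_\rho G_k(\rho)} .$$

The supremum is infinite if $k<0$, as we see by letting $\rho\to0$. By (7), it is also infinite if $k>\nu+1/2$. For each of the finitely many $k$ with $0\le k<\nu+1/2$, formula (7) shows that $G_k(\lambda)\to0$.

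Only $k=\nu+1/2$ remains, and only if this number is an integer. In that case the event forces $Z_1+Z_2$ to have the parity of $k$, which has probability tending to $1/2$. □

**THEOREM 3.** *Fix $\nu>-1$. Let $c_\nu=5/2$ if $\nu+1/2$ is an integer, and $c_\nu=3$ otherwise. Every blind Bessel generator satisfies $\liminf_{a\to\infty}\mathbb EN\ge c_\nu$. There is one with $\lim_{a\to\infty}\mathbb EN=c_\nu$ that also obeys the upper bound of Theorem 2.*

PROOF. By Lemma 11, $\mathbb EN\ge3-\mathbb P\{N=2\}$, which gives the lower bound. For the upper bound, run one iteration of the triple Poisson algorithm, modified as in Lemma 10 when $\nu+1/2$ is an integer. If it fails, run the generator of Theorem 2 on fresh variates. The failure probability tends to $0$, and $T(\nu,a)\to1$. □

## Generator for the von Mises distribution

Suppose that the source variates are Poisson $(\kappa/2)$, with $\kappa$ unknown. We want an angle with density proportional to $e^{\kappa\cos\theta}$ on $[-\pi,\pi]$.

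We use the representation of Yuan and Kalbfleisch (2000), in the form given by Devroye (2002). Draw $X$ from the Bessel $(0,\kappa)$ law and then $B$ from the beta $(X+1/2,1/2)$ law. Set $\cos\theta=\sqrt B$ with probability $1/(1+q)$, where $q=e^{-2\kappa\sqrt B}$, and set $\cos\theta=-\sqrt B$ otherwise. Finally, give $\theta$ a random sign.

The triple Poisson algorithm supplies $X$. A coin with success probability $q$ is also available: thin the sum of four source variates with retention probability $\sqrt B$, and test whether the result is zero. We then apply the standard two-coin procedure.

```
loop
   with probability 1/2, stop with cos θ = +√B.
   otherwise flip the q-coin; on success, stop with cos θ = −√B.
```

The two exits have probabilities in the ratio $1:q$. The expected number of $q$-coins is $1/(1+q)\le1$. So an exact von Mises variate costs a bounded expected number of source variates, uniformly over $\kappa>0$.

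## Generator for powers of the Poisson distribution

For an integer $k\ge2$, let $X$ have probabilities proportional to $(\lambda^n/n!)^k$. This is the common value of $k$ source variates conditioned to be equal. Then $kX$ has a power series distribution with $F(z)=\sum_nz^{kn}/n!^k$.

The argument of Lemma 6 gives $\mathbb V\{X\}\le\mathbb EX\le(\mathbb EX^k)^{1/k}=\lambda$. At $\lambda=1$, the values $0$ and $1$ each have probability at least $1/e$, so $\mathbb V\{X\}\ge e^{-2}$. Thus $\sup_\lambda V(\lambda)/\lambda$ lies between $k^2/e^2$ and $k^2$. By Theorem 1 and Lemma 1(ii), the smallest achievable value of $\sup_\lambda\mathbb E_\lambda N$ is of order $k^2$.

## References

R. Arratia and S. DeSalvo, "Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example," *Combinatorics, Probability and Computing*, vol. 25, pp. 324–351, 2016.

arXiv:2612.47133, "Exact probability powering from samples alone at the collision scale," preprint.

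M. Brennan, G. Bresler and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in: *Proceedings of the 31st Conference on Learning Theory*, 2018.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986.

L. Devroye, "Simulating Bessel random variables," *Statistics and Probability Letters*, vol. 57, pp. 249–257, 2002.

M. Huber, "Nearly optimal Bernoulli factories for linear functions," *Combinatorics, Probability and Computing*, vol. 25, pp. 577–591, 2016.

G. Iliopoulos and D. Karlis, "Simulation from the Bessel distribution with applications," *Journal of Statistical Computation and Simulation*, vol. 73, pp. 491–506, 2003.

M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Transactions on Modeling and Computer Simulation*, vol. 4, pp. 213–219, 1994.

L. Mendo, "An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series," *Stochastic Processes and their Applications*, vol. 129, pp. 4366–4384, 2019.

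G. Morina, K. Łatuszyński, P. Nayar and A. Wendland, "From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains," *Annals of Applied Probability*, vol. 32, pp. 327–359, 2022.

Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Annals of Applied Probability*, vol. 15, pp. 93–115, 2005.

A. Wald, *Sequential Analysis*, Wiley, New York, 1947.

L. Yuan and J. D. Kalbfleisch, "On the Bessel distribution and related problems," *Annals of the Institute of Statistical Mathematics*, vol. 52, pp. 438–447, 2000.
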